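# Modal Clustering for Kernels with Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximum *a posteriori* (MAP) clustering of univariate data under a one-parameter mixture kernel with monotone likelihood ratio. The prior is a Dirichlet process, or a Pitman–Yor process with nonnegative discount, and the base measure is arbitrary. It is shown that MAP clusters with two or more items never overlap one another, although they may enclose singletons. This leads to an exact algorithm that uses polynomially many arithmetic operations and evaluations of the cluster marginal likelihood. If the kernel is totally positive of order three, no singleton is enclosed either, and $n(n+1)/2$ evaluations suffice for $n$ items. The faster guarantee covers the Laplace, logistic, and noncentral $t$, $\chi^2$ and $F$ kernels. Neither conjugacy nor an exponential family is required. Examples show that the assumptions on the kernel and on the prior cannot simply be dropped.

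**Keywords:** Dirichlet process mixture model, maximum a posteriori clustering, monotone likelihood ratio, product partition models, submodular minimization, total positivity

## 1 Introduction

This paper asks which mixture kernels allow the MAP clustering of univariate data to be found exactly. Dahl (2009) showed that $n(n+1)/2$ density evaluations suffice in a class of product partition models. His main requirement, Condition 1, is that two overlapping clusters can be disentangled by exchanging items, with their sizes preserved and no loss of likelihood. His examples are three conjugate exponential-family models. Each has monotone likelihood ratio, and it is natural to ask whether this property alone makes the mode computable.

If the cluster parameters are held fixed, monotone likelihood ratio plainly produces clusters that are intervals. In a product partition model, however, the parameters are integrated out, and the posterior distributions of two cluster parameters need not be ordered. The difficulty is real. Condition 1 fails for the Laplace kernel, and there are kernels with monotone likelihood ratio for which the MAP clusters of a Dirichlet process mixture (DPM) model are not intervals.

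The answer is nevertheless positive for Dirichlet and Pitman–Yor priors with nonnegative discount. Under monotone likelihood ratio, only singletons can lie within the range of another MAP cluster (Theorem 1), and the mode can be found with polynomially many operations and marginal likelihood evaluations (Theorem 3). Under total positivity of order three, all MAP clusters are intervals (Theorem 2), so Dahl's algorithm is exact for the DPM model even when Condition 1 is false. The proofs use moves that change the cluster sizes. They show that the prior's preference for large clusters outweighs the uncertainty about the order of the cluster parameters.

Dynamic programming over intervals goes back to Fisher (1958). Nielsen and Nock (2014) apply it to mixtures outside exponential families, but they maximize over the cluster parameters instead of integrating them out. For the integrated likelihood, Rajkowski (2019) and Rajkowski and Noble (2019) prove that MAP clusters are linearly separated in the sufficient statistic, for normal and conjugate exponential-family models respectively. Their argument uses convexity and size-preserving exchanges. Exact methods for general likelihoods take exponential time in the worst case (Daumé 2007; Kohonen and Corander 2013), while fast iterative methods find local modes (Raykov et al. 2014). To the author's knowledge, no polynomial guarantee was previously available for the class considered here.

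Section 2 describes the models. Section 3 determines the shape of the mode and gives the algorithm. Section 4 lists kernels to which the results apply. Section 5 illustrates the role of each assumption and gives a partial converse. Section 6 concludes, and two appendices contain the proofs of lemmas.

## 2 Mixture Models and Total Positivity

### 2.1 Mixture Models

Let $y_1\le\dots\le y_n$ be the observations, with ties allowed. Let $p(y|\theta)$ be a kernel indexed by a real parameter $\theta$, and let $F_0$ be the base measure. Write $g_i(\theta)=p(y_i|\theta)$ and $g_S=\prod_{i\in S}g_i$. The likelihood of a cluster $S$ is

$$f(S)=\int g_S(\theta)\,F_0(d\theta),$$

and $m_i=f(\{i\})$. It is assumed throughout that $m_i>0$ for all $i$ and that $f(S)<\infty$ for all nonempty $S$. The measure $F_0$ need only be $\sigma$-finite.

The posterior probability of a partition $\boldsymbol\pi=\{S_1,\dots,S_q\}$ of $\{1,\dots,n\}$ is taken to be proportional to the *weight*

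$$W(\boldsymbol\pi)=V(q)\prod_{j=1}^q h(|S_j|)\,f(S_j),\tag{1}$$

where $V$ and $h$ are positive and, without loss of generality, $h(1)=1$. A MAP partition is a maximizer of $W$. Its weight is positive because that of the partition into singletons is.

The DPM model with mass $\eta$ has $V(q)=\eta^q$ and $h(j)=\Gamma(j)$, and is a product partition model (Hartigan 1990; Quintana and Iglesias 2003). The Pitman–Yor prior with discount $0\le\sigma<1$ and strength $\eta>-\sigma$ has $V(q)=\prod_{i=1}^{q-1}(\eta+i\sigma)$ and $h(j)=\Gamma(j-\sigma)/\Gamma(1-\sigma)$ (Pitman 2006).

When $f(S)>0$, let $E_S$ denote expectation under the cluster posterior $g_S\,dF_0/f(S)$. Then

$$f(S\cup D)=f(S)\,E_S[g_D]\ \text{ if } D\cap S=\emptyset,\qquad f(S\setminus D)\ge f(S)\,E_S[1/g_D]\ \text{ if } D\subsetneq S.\tag{2}$$

The second relation is an inequality only because $g_D$ may vanish.

### 2.2 Total Positivity

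A kernel is *totally positive of order $d$*, written $\mathrm{TP}_d$, if $\det[p(x_i|\theta_j)]_{i,j\le e}\ge0$ whenever $e\le d$, $x_1<\dots<x_e$ and $\theta_1<\dots<\theta_e$ (Karlin 1968). The property $\mathrm{TP}_2$ is monotone likelihood ratio. It gives

$$g_i(\theta)g_j(\theta')\ge g_i(\theta')g_j(\theta)\qquad\text{for } i<j,\ \theta<\theta'.\tag{3}$$

Two consequences are used repeatedly. First, if $g_i(\theta)$ and $g_b(\theta)$ are positive, then

$$\frac{g_i(\theta')}{g_i(\theta)}\ge\frac{g_b(\theta')}{g_b(\theta)}\qquad\text{whenever }(i-b)(\theta'-\theta)\ge0.\tag{4}$$

Second,

$$a<b<c\ \text{ and }\ g_a(\theta)g_c(\theta)>0\quad\Longrightarrow\quad g_b(\theta)>0.\tag{5}$$

To see (5), choose $\theta'$ with $g_b(\theta')>0$. Apply (3) to the items $b,c$ if $\theta'>\theta$, and to the items $a,b$ if $\theta'<\theta$.

## 3 Mode-Finding Procedure

This section states two conditions on the prior, derives the shape of the mode, and then turns that shape into an algorithm.

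### 3.1 Class of Models

**Definition 1 (Enclosed Item).** An item $b$ is enclosed by a cluster $S$ if $b\notin S$ and $\min S<b<\max S$.

Thus two clusters overlap, in the sense of Dahl (2009), when one encloses an item of the other. Let $r_j=h(j+1)/h(j)$ be the factor by which the prior rewards adding an item to a cluster of size $j$.

**Condition A.** The ratio $r_j/j$ is nondecreasing in $j$.

**Condition B.** $V(q)^2\le V(q-1)V(q+1)$ for $2\le q\le n-1$.

The Dirichlet process has $r_j=j$ and the Pitman–Yor process has $r_j=j-\sigma$. Both priors satisfy both conditions. So does the Dirichlet process with a prior on $\eta$, since $V(q)$ is then a moment sequence.

Condition A implies that $r_j$ is strictly increasing. It also implies, for $1\le k<s$, that

$$\frac{h(s)}{h(s-k)}=r_{s-1}\cdots r_{s-k}\le r_s^k\,N_k,\qquad\text{where } N_k=\prod_{i=1}^k\Big(1-\frac is\Big).\tag{6}$$

Both structural theorems rest on the following inequality, which is proved in Appendix 7. The notation $E[X;A]$ means $E[X\,\mathbf I\{A\}]$.

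**Lemma 1.** Let $k,l\ge1$ be integers, let $s=k+l$, and define $N_k$ and $N_l$ by (6). Suppose that a positive random variable $Z$ and an event $A$ satisfy

$$E[1/Z]\le1,\qquad E[Z^k;A]\le N_k,\qquad E[Z^l;A^c]\le N_l.$$

Then $k=l=1$, and the last two bounds are equalities.

### 3.2 Shape of the Mode

**Theorem 1.** Suppose the kernel is $\mathrm{TP}_2$ and Condition A holds. In every MAP partition, each enclosed item is a singleton cluster. In particular, no two clusters of size at least two overlap.

*Proof.* Suppose that a cluster $S$ of a MAP partition encloses an item $b$ of a cluster $T$ of size $t\ge2$. Let $L$ and $R$ be the parts of $S$ below and above $b$, of sizes $l,k\ge1$, and let $s=k+l$. Draw $\theta$ and $\theta'$ independently from the posteriors of $S$ and $T$, and put

$$Z=\frac{r_{t-1}\,g_b(\theta')}{r_s\,g_b(\theta)},\qquad A=\{\theta'\ge\theta\}.$$

By (5), $0<Z<\infty$ almost surely. Three moves are considered. None changes the number of clusters, and none can increase $W$.

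First move $b$ from $T$ to $S$. By (2), the weight is multiplied by at least

$$\frac{r_s}{r_{t-1}}\,E_S[g_b]\,E_T[1/g_b]=E[1/Z].$$

Hence $E[1/Z]\le1$.

Next move all of $R$ from $S$ to $T$. By (2), the weight is multiplied by at least

$$\frac{r_t\cdots r_{t+k-1}}{r_{s-1}\cdots r_{s-k}}\;E\Big[\frac{g_R(\theta')}{g_R(\theta)}\Big].$$

On $A$, (4) gives $g_R(\theta')/g_R(\theta)\ge(r_sZ/r_{t-1})^k$. Together with (6), this yields

$$E[Z^k;A]\le(r_{t-1}/r_t)^kN_k<N_k.$$

Finally move all of $L$ from $S$ to $T$. On $A^c$, (4) applies to every item of $L$, and the same calculation gives $E[Z^l;A^c]<N_l$. These three bounds contradict Lemma 1. □

Singletons require a different argument, because moving a singleton removes a cluster. The next lemma is a form of the variation-diminishing property (Karlin 1968). A direct proof is given in Appendix 8.

**Lemma 2.** Suppose the kernel is $\mathrm{TP}_3$, that $a<b<c$, and that $g_a,g_b,g_c$ are positive at $\theta$. Then

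$$\frac{m_b}{g_b(\theta)}\le\max\Big\{\frac{m_a}{g_a(\theta)},\frac{m_c}{g_c(\theta)}\Big\}.$$

**Theorem 2.** Suppose the kernel is $\mathrm{TP}_3$ and Conditions A and B hold. Then every cluster of every MAP partition consists of consecutive items.

*Proof.* By Theorem 1, it suffices to rule out a MAP partition in which a cluster $S$ encloses a singleton $\{b\}$. Let such a partition have $q$ clusters, and define $L,R,l,k,s$ as before.

*Case 1: $s\ge3$.* Let $\kappa=V(q)/V(q-1)$. Condition B gives $V(q+j)/V(q)\ge\kappa^j$. Draw $\theta$ from the posterior of $S$, and put

$$Z=\frac{\kappa\,m_b}{r_s\,g_b(\theta)},\qquad A=\Big\{\frac{m_c}{g_c(\theta)}\ge\frac{m_b}{g_b(\theta)}\text{ for all }c\in R\Big\}.$$

Merging $\{b\}$ into $S$ multiplies the weight by $E[1/Z]$, so $E[1/Z]\le1$. Turning every item of $R$ into a singleton multiplies the weight, by (2) and (6), by at least

$$\frac{\kappa^k}{r_s^kN_k}\,E\Big[\prod_{c\in R}\frac{m_c}{g_c(\theta)}\Big]\ge\frac{E[Z^k;A]}{N_k}.$$

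Hence $E[Z^k;A]\le N_k$.

On $A^c$, Lemma 2 shows that $m_a/g_a(\theta)\ge m_b/g_b(\theta)$ for every $a\in L$. Turning every item of $L$ into a singleton therefore gives $E[Z^l;A^c]\le N_l$. Since $s\ge3$, this contradicts Lemma 1.

*Case 2: $S=\{a,c\}$ with $a<b<c$.* Let $J=\int_{g_b>0}(g_ag_c/g_b)\,dF_0$. By (5) and the Cauchy–Schwarz inequality, $f(S)^2\le f(\{a,b,c\})\,J$. By (3), $g_a/g_b$ is nonincreasing and $g_c/g_b$ is nondecreasing on $\{g_b>0\}$. Their covariance under the probability measure $g_b\,dF_0/m_b$ is therefore nonpositive, which gives $m_bJ\le m_am_c$. Thus

$$f(S)^2\,m_b\le f(\{a,b,c\})\,m_am_c.$$

Consider merging the three items into one cluster, and alternatively making all three singletons. The factors by which these two moves multiply the weight have product

$$\frac{V(q-1)V(q+1)}{V(q)^2}\cdot\frac{r_2}{r_1}\cdot\frac{f(\{a,b,c\})\,m_am_c}{f(S)^2\,m_b}\ge2.$$

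One of the moves increases the weight, a contradiction. □

### 3.3 Algorithm

By Theorem 1, a MAP partition divides the items into consecutive *blocks*, each made of one cluster and possibly some singletons. The range of each cluster of size at least two is a block, and each item outside these ranges is a block by itself. By (5), every such block $I$ has $f(I)>0$.

For an interval $I$ with $f(I)>0$ and for $1\le k\le|I|$, define

$$C(I,k)=\max_{S\subset I,\ |S|=k}\ h(k)\,f(S)\prod_{b\in I\setminus S}m_b.\tag{7}$$

Set $C(I,k)=0$ if $f(I)=0$. The maximum in (7) can range over exponentially many subsets, but it has a lattice structure.

For sets $S=\{i_1<\dots<i_k\}$ and $T=\{j_1<\dots<j_k\}$, let $S\vee T$ and $S\wedge T$ be the sets whose $u$th elements are $\max(i_u,j_u)$ and $\min(i_u,j_u)$. The following lemma is a special case of the closure of multivariate total positivity under integration (Karlin and Rinott 1980).

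**Lemma 3.** If the kernel is $\mathrm{TP}_2$ and $|S|=|T|$, then $f(S)f(T)\le f(S\vee T)f(S\wedge T)$.

*Proof.* For $\theta<\theta'$, put

$$\begin{aligned}v_1&=g_S(\theta)g_T(\theta'),&v_2&=g_T(\theta)g_S(\theta'),\\ w_1&=g_{S\wedge T}(\theta)g_{S\vee T}(\theta'),&w_2&=g_{S\vee T}(\theta)g_{S\wedge T}(\theta').\end{aligned}$$

Applying (3) to each pair $i_u,j_u$ gives $v_1\le w_1$ and $v_2\le w_1$. Also $g_Sg_T=g_{S\vee T}\,g_{S\wedge T}$ pointwise, so $v_1v_2=w_1w_2$. Hence

$$w_1(w_1+w_2-v_1-v_2)=(w_1-v_1)(w_1-v_2)\ge0.$$

It follows that $v_1+v_2\le w_1+w_2$, this being trivial when $w_1=0$. Integrate over $\theta<\theta'$ with respect to $F_0\times F_0$, and add the contribution of $\theta=\theta'$, on which the two integrands agree. □

The algorithm uses the following result (Schrijver 2000). Let $\mathcal D$ be the family of down-sets of a given partial order on a finite set $U$. Let $\psi:\mathcal D\to\mathbb R$ be submodular, meaning that $\psi(X\cup Y)+\psi(X\cap Y)\le\psi(X)+\psi(Y)$. Then a minimizer of $\psi$ can be found with a number of arithmetic operations and evaluations of $\psi$ that is polynomial in $|U|$.

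To apply this to (7), let $I=\{i+1,\dots,j\}$ and encode $S=\{i_1<\dots<i_k\}\subset I$ as

$$X(S)=\{(u,v):1\le v\le i_u-i-u\}\subset U=\{1,\dots,k\}\times\{1,\dots,|I|-k\}.$$

The sets $X(S)$ are exactly the subsets of $U$ that are closed under increasing $u$ and decreasing $v$. The encoding is one-to-one and carries $\vee$ and $\wedge$ to union and intersection. Define

$$\psi(X(S))=\sum_{b\in S}\log m_b-\log f(S).$$

This is finite because $f(I)>0$. It is submodular by Lemma 3, since $S\vee T$ and $S\wedge T$ together contain each item as often as $S$ and $T$ do. Its minimizers are the maximizers in (7).

**Algorithm for Finding $\boldsymbol\pi_{\mathrm{MAP}}$:** Compute every $C(I,k)$ by submodular minimization. Set $M(0,0)=1$. For $1\le q\le j\le n$, in increasing order of $j$, compute

$$M(j,q)=\max_{0\le i<j,\ 1\le k\le j-i}M\big(i,\;q-(j-i-k+1)\big)\;C(\{i+1,\dots,j\},k),\tag{8}$$

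with $M=0$ at all other arguments. Choose $q$ to maximize $V(q)M(n,q)$, and trace back through the maximizers in (8) and (7).

### 3.4 Efficiency

An *evaluation* means one exact computation of $f(S)$. This is a finite sum when $F_0$ has finitely many atoms and no other mass, and a one-dimensional integral in general. Arithmetic operations, logarithms and comparisons of real numbers are counted as single operations.

**Theorem 3.** Suppose Condition A holds.

(a) If the kernel is $\mathrm{TP}_2$, the algorithm finds a MAP partition with a number of evaluations and operations that is polynomial in $n$.

(b) If the kernel is $\mathrm{TP}_3$ and Condition B holds, then $n(n+1)/2$ evaluations and $O(n^3)$ operations suffice. For the DPM model with fixed mass, $O(n^2)$ operations suffice.

*Proof.* A block $I$ whose main cluster has size $k$ contributes $|I|-k+1$ clusters. By induction, $M(j,q)$ is the largest value of $\prod h(|S|)f(S)$ over partitions of $\{1,\dots,j\}$ into $q$ clusters that are formed from consecutive blocks with $f(I)>0$. By Theorem 1, every MAP partition has this form. The algorithm solves $O(n^3)$ submodular problems, each with $|U|\le n^2/4$, and (8) takes $O(n^4)$ operations. This proves (a).

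Under the assumptions of (b), Theorem 2 allows (8) to be restricted to $k=j-i$. Then $C(I,k)=h(|I|)f(I)$, and one evaluation per interval is needed. In the DPM model, the factor $V(q)=\eta^q$ can be distributed among the clusters. The recursion becomes

$$M(j)=\max_{0\le i<j}M(i)\;\eta\,\Gamma(j-i)\,f(\{i+1,\dots,j\}),\qquad M(0)=1,$$

which is the algorithm of Dahl (2009). □

## 4 Specific Models

The total positivity facts quoted in this section are classical; see Karlin (1968). In each model the base measure is arbitrary, subject to the finiteness and positivity assumed in Section 2.1.

### 4.1 Location Models

A location kernel $\varphi(y-\theta)$ is $\mathrm{TP}_2$ whenever $\varphi$ is log-concave. Theorems 1 and 3(a) therefore cover all log-concave error distributions, including Huber's density and the exponential power densities with exponent at least one.

The Laplace, asymmetric Laplace, logistic and hyperbolic secant densities are Pólya frequency functions (Schoenberg 1951), so their location kernels are totally positive of all orders. Theorems 2 and 3(b) apply to them.

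The proof of Theorem 2 uses $\mathrm{TP}_3$ only through Lemma 2. If $F_0$ is Lebesgue measure and $\varphi$ is log-concave, then $m_i=1$ and the conclusion of that lemma follows from unimodality. With this improper base measure, Theorems 2 and 3(b) thus hold for every log-concave $\varphi$.

### 4.2 Test Statistics

The noncentral $t$, $\chi^2$ and $F$ densities, with fixed degrees of freedom, are totally positive of all orders in the statistic and the noncentrality parameter. Hence $n$ statistics of one of these types with common degrees of freedom, such as gene-specific $t$ statistics, can be clustered by noncentrality in $n(n+1)/2$ evaluations. No normal approximation is involved.

### 4.3 Uniform and Rounded Data

The uniform kernel $\theta^{-1}\mathbf I\{0<y\le\theta\}$, used in mixture models for decreasing densities, is totally positive of all orders. By the composition formula for determinants, $\mathrm{TP}_2$ and $\mathrm{TP}_3$ are preserved when observations are grouped into a fixed system of intervals. The results therefore also apply to rounded data from any of the kernels above, and from the normal kernel with known variance.

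## 5 Illustrations

The following examples show what each assumption contributes. They use the fact that multiplying any $g_i$ by a positive constant rescales all weights equally. In the first three, the letters $a,b,c$ stand for three increasing data values.

### 5.1 The Laplace Kernel Violates Condition 1

Take $p(y|\theta)=\frac12e^{-|y-\theta|}$, with $F_0$ uniform on $\{-d,0,d\}$ and $d=\log4$. Let the data be $-d,0,0,0,d$. After rescaling, the likelihoods at the three atoms are

$$g_a=(4,1,\tfrac14),\qquad g_b=(\tfrac14,1,\tfrac14),\qquad g_c=(\tfrac14,1,4).$$

Up to symmetry, there are three ways to form clusters of sizes two and three:

$$9f(ac)f(bbb)\approx3.09,\qquad 9f(ab)f(bbc)\approx2.61,\qquad 9f(bb)f(abc)\approx1.69.$$

The nested allocation $\{a,c\},\{b,b,b\}$ is strictly the best. Thus Condition 1 of Dahl (2009) fails, and Theorem 2 cannot be proved by exchanges that preserve cluster sizes.

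### 5.2 An Enclosed Singleton

For $0<x<1$, consider the following kernel on $y\in\{0,\dots,4\}$.

| | $y=0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\theta=1$ | $1-2x/3$ | $x/3$ | $x/3$ | $0$ | $0$ |
| $\theta=2$ | $0$ | $1/3$ | $1/3$ | $1/3$ | $0$ |
| $\theta=3$ | $0$ | $0$ | $x/3$ | $x/3$ | $1-2x/3$ |

All $2\times2$ minors are nonnegative. Use the DPM model in which $\eta F_0$ has masses $(3/x,\,1,\,10/x)$. The data are twelve copies of $a=1$, one $b=2$ and one $c=3$.

Multiply each $g_i$ by 3. Singletons $a$, $b$ and $c$ then contribute the factors 4, 14 and 11 to the weight. As $x\to0$, any cluster of size $s\ge2$ contributes $\Gamma(s)$. In this limit, merging two such clusters increases the weight, so an optimal partition has at most one of them. There are three possibilities:

- With no singleton, the weight is $13!$.
- With one singleton, the weight is at most $14\cdot12!$, attained only when the singleton is $b$.
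- With more singletons, the weight is at most $14\cdot11\cdot11!$, because $4^i(11-i)!\le11!$ for $0\le i\le10$ and $4^{12}<11!$.

For small $x$, the unique MAP partition therefore has one cluster containing $c$ and all copies of $a$, which encloses the singleton $b$. So $\mathrm{TP}_3$ cannot be weakened to $\mathrm{TP}_2$ in Theorem 2.

### 5.3 Constant Cohesion

Dahl (2009) also considers the constant cohesion $\lambda$, which corresponds to $V(q)=\lambda^q$ and $h\equiv1$. This prior violates Condition A. Let $x=3/4$, let $K$ be large, and take three parameter values with

$$g_a=(K,1,x),\qquad g_b=(x,1,x),\qquad g_c=(x,1,K).$$

All minors of this matrix are nonnegative. Multiplying $g_a$ and $g_c$ by $(1-x)/(K+x-2)$ equalizes the column sums, so the matrix is a rescaled $\mathrm{TP}_3$ probability kernel.

Let $\lambda F_0$ have masses $(1/K,\,\delta,\,1/K)$ with $\delta=0.1$. The data are one $a$, twenty copies of $b$ and one $c$. As $K\to\infty$, a cluster with $i$ copies of $b$ contributes $\delta$, $\delta+x^i$ or $\delta+2x^{i+1}$, according as it contains neither, one or both of $a$ and $c$. Hence:

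- If no cluster consists only of copies of $b$, the limiting weight is at most $\max\{\delta+2x^{21},(\delta+1)(\delta+x^{20})\}<0.114$.
- If some cluster does, and $a$ and $c$ are apart, it is at most $\delta(1+\delta)^2=0.121$.
- If some cluster does, and $a$ and $c$ are together, it is at most $\delta(\delta+2x)=0.16$.

The value $0.16$ is attained only when $\{a,c\}$ is one cluster and the twenty copies of $b$ are the other. Thus Theorem 1 fails without Condition A, even for a $\mathrm{TP}_3$ kernel.

### 5.4 A Partial Converse

**Proposition 1.** Suppose that, for some $\theta\ne\theta'$, the ratio $\rho(y)=p(y|\theta')/p(y|\theta)$ is positive, finite and not monotone, with $\inf\rho=0$ and $\sup\rho=\infty$. Then there are data and a DPM model with this kernel whose unique MAP partition has two overlapping clusters, each of size at least two.

*Proof.* After interchanging $\theta$ and $\theta'$ if necessary, there are $x_1<x_2<x_3$ and $\tau>0$ with $\max\{\rho(x_1),\rho(x_3)\}<\tau<\rho(x_2)$. Let $F_0$ be uniform on $\{\theta,\theta'\}$. The data are $x_1,x_2,x_3$, together with $s$ copies of a point $z$ and $t$ copies of a point $z'$.

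Rescale the likelihoods at $(\theta,\theta')$ to $(1,\rho(x_i))$, $(1,\rho(z))$ and $(1/\rho(z'),1)$, and let $\rho(z)\to0$ and $\rho(z')\to\infty$. In the limit, any cluster containing both $z$ and $z'$ contributes zero. A two-cluster partition of positive weight is then determined by the set $D\subset\{1,2,3\}$ of indices $i$ for which $x_i$ joins the copies of $z'$. Its weight is

$$\frac{\eta^2}{4}\,\Gamma(s+3-|D|)\,\Gamma(t+|D|)\prod_{i\in D}\rho(x_i).$$

As $s,t\to\infty$ with $s/t\to\tau$, the ratio of this weight to its value at $D=\emptyset$ tends to $\prod_{i\in D}\{\rho(x_i)/\tau\}$. Fix $s$ and $t$ so large that $D=\{2\}$ is the unique maximizer.

Partitions with more clusters have limiting weight $O(\eta^3)$, so fix $\eta$ small enough that they are strictly worse. Finally, choose $z$ and $z'$ so that all these strict inequalities hold before the limit. The MAP partition then places $x_1$ and $x_3$ in one cluster and $x_2$ in the other. □

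For example, let $\varphi$ be a positive continuous density with light tails, in the sense that $\varphi(y\pm d)/\varphi(y)\to0$ as $y\to\pm\infty$ for every $d>0$. If $\varphi$ is not log-concave, then $\varphi(y-d)/\varphi(y)$ fails to be monotone for some $d>0$, and Proposition 1 applies. Among these location kernels, the conclusion of Theorem 1 therefore holds for all data and all DPM models if and only if $\varphi$ is log-concave.

## 6 Conclusion

For univariate data, and for Dirichlet or Pitman–Yor priors with nonnegative discount, monotone likelihood ratio is enough to find the MAP clustering with polynomially many operations and marginal likelihood evaluations. One further order of total positivity reduces the search to intervals. The prior is an essential part of both results, which makes them different in kind from those obtained by size-preserving exchanges.

Some limitations remain. The kernel must have a single real parameter, and the guarantees presume exact evaluation of $f$. The algorithm of Theorem 3(a) is polynomial, but no claim is made that it is fast in practice. Finally, symmetric Dirichlet priors for finite mixtures have $r_j=j+\gamma$ with $\gamma>0$ and violate Condition A. Whether Theorem 1 extends to the usual values of $\gamma$ is left open.

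## 7 Appendix: Proof of Lemma 1

If $k=l=1$, then $N_1=1/2$, and the last two bounds give $E[Z]\le1$. Since $E[Z]E[1/Z]\ge1$ and $E[1/Z]\le1$, both bounds are equalities.

Now suppose $s\ge3$. Let $\alpha=P(A)$ and $\beta=1-\alpha$, and put $a_k=1-(k+1)/(2s)$. This is the arithmetic mean of the factors of $N_k$, so $N_k\le a_k^k$. Hölder's inequality gives

$$\alpha^{k+1}\le E[Z^k;A]\;E[1/Z;A]^k\le a_k^k\,E[1/Z;A]^k.$$

The same argument applies to $A^c$ with $l$ in place of $k$. Therefore

$$1\ge E[1/Z]\ge Q,\qquad\text{where } Q=\frac{\alpha^{1+1/k}}{a_k}+\frac{\beta^{1+1/l}}{a_l}.$$

It remains to show that $Q>1$.

*Case 1: $k,l\ge2$.* By concavity, $\alpha^{1-1/k}\le\alpha+\beta/k$. Hence $\alpha^{1+1/k}\ge\alpha^2/(\alpha+\beta/k)$, and likewise $\beta^{1+1/l}\ge\beta^2/(\beta+\alpha/l)$. The Cauchy–Schwarz inequality then gives

$$Q\ge\frac{(\alpha+\beta)^2}{a_k(\alpha+\beta/k)+a_l(\beta+\alpha/l)}=\frac1{\alpha(a_k+a_l/l)+\beta(a_l+a_k/k)}.$$

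A direct calculation shows that

$$1-a_l-\frac{a_k}k=\frac{l(k-2)+1}{2sk}>0,$$

and the same holds with $k$ and $l$ interchanged. The last denominator is thus less than one, so $Q>1$.

*Case 2: one of $k,l$ equals 1.* By symmetry, take $l=1$ and $k\ge2$. Then $a_k=1/2$ and $a_l=k/(k+1)$. The maximum of $\alpha-\alpha^{1+1/k}$ on $[0,1]$ is $k^k/(k+1)^{k+1}$. This is less than $1/\{2(k+1)\}$, because $(1+1/k)^k>2$. Also $\beta^2/a_l\ge2\beta-a_l$. Hence

$$Q>\Big(2\alpha-\frac1{k+1}\Big)+\Big(2\beta-\frac k{k+1}\Big)=1.$$

Both cases contradict $Q\le1$. □

## 8 Appendix: Proof of Lemma 2

Fix $\theta$, and define

$$u_i(x)=g_i(x)/g_i(\theta),\qquad\Delta_a=u_a-u_b,\qquad\Delta_c=u_c-u_b.$$

Both differences vanish at $\theta$. By (4), $\Delta_a\ge0\ge\Delta_c$ to the left of $\theta$, and $\Delta_a\le0\le\Delta_c$ to the right.

Let $x<\theta<z$, and form the matrix of the $u_i$ with rows $a,b,c$ and columns $x,\theta,z$. Its determinant is nonnegative by $\mathrm{TP}_3$, and its middle column consists of ones. Subtracting row $b$ from the other two rows and expanding along that column gives

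$$|\Delta_a(x)|\,|\Delta_c(z)|\ge|\Delta_a(z)|\,|\Delta_c(x)|.$$

Let $A_-$ and $A_+$ be the integrals of $|\Delta_a|$ with respect to $F_0$ over the left and right of $\theta$. Define $C_-$ and $C_+$ in the same way from $|\Delta_c|$. All four are finite, and integrating the last display gives $A_-C_+\ge A_+C_-$. Moreover,

$$\frac{m_a}{g_a(\theta)}-\frac{m_b}{g_b(\theta)}=A_--A_+,\qquad\frac{m_c}{g_c(\theta)}-\frac{m_b}{g_b(\theta)}=C_+-C_-.$$

If both differences were negative, then $A_-C_+<A_+C_-$, a contradiction. □

## References

Dahl, D. B. (2009). "Modal Clustering in a Class of Product Partition Models." *Bayesian Analysis*, 4: 243–264.

Daumé, H., III (2007). "Fast Search for Dirichlet Process Mixture Models." In *Proceedings of AISTATS 2007*. arXiv:0907.1812.

Fisher, W. D. (1958). "On Grouping for Maximum Homogeneity." *Journal of the American Statistical Association*, 53: 789–798.

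Hartigan, J. A. (1990). "Partition Models." *Communications in Statistics, Theory and Methods*, 19: 2745–2756.

Karlin, S. (1968). *Total Positivity*, Volume I. Stanford University Press.

Karlin, S. and Rinott, Y. (1980). "Classes of Orderings of Measures and Related Correlation Inequalities. I. Multivariate Totally Positive Distributions." *Journal of Multivariate Analysis*, 10: 467–498.

Kohonen, J. and Corander, J. (2013). "Computing Exact Clustering Posteriors with Subset Convolution." arXiv:1310.1034.

Nielsen, F. and Nock, R. (2014). "Optimal Interval Clustering: Application to Bregman Clustering and Statistical Mixture Learning." arXiv:1403.2485.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875. Springer.

Quintana, F. A. and Iglesias, P. L. (2003). "Bayesian Clustering and Product Partition Models." *Journal of the Royal Statistical Society, Series B*, 65: 557–574.

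Rajkowski, Ł. (2019). "Analysis of the Maximal a Posteriori Partition in the Gaussian Dirichlet Process Mixture Model." *Bayesian Analysis*, 14: 477–494.

Rajkowski, Ł. and Noble, J. (2019). "A Note on the Geometry of the MAP Partition in Conjugate Exponential Bayesian Mixture Models." arXiv:1902.01141.

Raykov, Y. P., Boukouvalas, A., and Little, M. A. (2014). "Simple Approximate MAP Inference for Dirichlet Processes." arXiv:1411.0939.

Schoenberg, I. J. (1951). "On Pólya Frequency Functions. I. The Totally Positive Functions and Their Laplace Transforms." *Journal d'Analyse Mathématique*, 1: 331–374.

Schrijver, A. (2000). "A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time." *Journal of Combinatorial Theory, Series B*, 80: 346–355.
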